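# Exact convergence rates for the Kemeny-minimizing estimator in commodity spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chambers, Echenique, and Lambert (2021) show that the Kemeny-minimizing estimator recovers a monotone preference over $d$ goods to accuracy $\eta$ from $O(\eta^{-(4d+2k)})$ noisy choices, provided the class of preferences has finite VC dimension. The parameter $k$ governs the noise. This paper lowers the exponent to its best possible value, $2d+2k+dk/(d+k)$. It then removes the VC assumption, and finds the exact exponent both for the worst class of monotone preferences and for the class of all of them.

## 1. Model and main result

This section describes the environment, which is that of Chambers, Echenique, and Lambert (2021, Online Appendix, Section S.2), henceforth CEL, and states the result.

Let $X=\mathbf R^d_{++}$ with $d\ge2$. Let $\mathcal M$ be the class of all complete, transitive, continuous preferences on $X$ such that $x\gg y$ implies $x\succ y$. Each has a continuous utility representation. Its indifference classes are Lebesgue null, because they meet each line parallel to $(1,\dots,1)$ at most once.

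Fix a compact set $K$ with nonempty interior whose closed $\theta$-neighborhood $D$ lies in $X$, and let $\lambda$ be the uniform distribution on $D$. A subject with preference $\succeq^*$ faces $n$ independent problems, each made of two independent draws from $\lambda$. The subject picks $x$ from $\{x,y\}$ with probability $q(x,y)=1-q(y,x)$, where

$$q(x,y)\ge \tfrac12+C\|x-y\|^k\qquad\text{if } x,y\in D,\ x\succ^*y. \tag{1}$$

Here $C,k>0$, and $C\operatorname{diam}(D)^k\le1/2$ so that (1) is feasible.

Accuracy is measured by CEL's fudged Hausdorff distance. With the norm $\max\{\|x\|,\|y\|\}$ on pairs, it is

$$\rho(\succeq,\succeq')=\max\Big\{\sup_{p\in\,\succeq\cap K^2}\operatorname{dist}(p,\succeq'\cap D^2),\ \sup_{p\in\,\succeq'\cap K^2}\operatorname{dist}(p,\succeq\cap D^2)\Big\}.$$

A preference makes an *error* on a problem if it ranks the rejected alternative strictly above the chosen one. Given $\mathcal P\subseteq\mathcal M$, a *Kemeny minimizer* is a member of $\mathcal P$ with the fewest errors. Call $\succeq$ *accurate* if $\rho(\succeq,\succeq^*)<\eta$. Let $N_{\mathcal P}(\eta,\delta)$ be the least $N$ such that, for all $n\ge N$, all $\succeq^*\in\mathcal P$ and all $q$ satisfying (1), with probability at least $1-\delta$ every Kemeny minimizer is accurate.

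Corollary S.1 of CEL assumes that $\mathcal P$ has finite VC dimension, as a class of subsets of $X\times X$, and that it is identified on $K$, meaning that distinct members differ on $K$. It bounds the sample size by $O(\eta^{-(4d+2k)}\ln(1/\delta))$.

Define

$$\kappa_1=2d+2k+\frac{dk}{d+k},\qquad \kappa_2=(d+1)(2d+k),\qquad \kappa_3=\max\{d(d+k+1),\ 2d+k(d+1)\}.$$

Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,k,C,K,\theta$ and, in the first part below, on the VC dimension.

**Theorem 1.** *Let $\eta$ be small enough and $0<\delta\le1/8$.*

1. *If $\mathcal P\subseteq\mathcal M$ has finite VC dimension, then*
$$N_{\mathcal P}(\eta,\delta)\lesssim\eta^{-\kappa_1}\ln\frac1{\eta\delta}.$$
*There is a fixed class of VC dimension one, identified on $K$, for which $N_{\mathcal P}(\eta,\delta)\gtrsim\eta^{-\kappa_1}/\ln^3(1/\eta)$.*

2. *For every $\mathcal P\subseteq\mathcal M$,*
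$$N_{\mathcal P}(\eta,\delta)\lesssim\eta^{-\kappa_2}+\eta^{-(4d+2k)}\ln\frac1\delta.$$
*There is a fixed class for which $N_{\mathcal P}(\eta,\delta)\gtrsim\eta^{-\kappa_2}$.*

3. *If $k\ne d(d-1)$, then*
$$N_{\mathcal M}(\eta,\delta)\asymp\eta^{-\kappa_3}+\eta^{-(2d+2k)}\ln\frac1\delta.$$
*If $k=d(d-1)$, the same holds with the first term of the upper bound multiplied by $\ln^{d+1}(1/\eta)$.*

The first part lowers CEL's exponent by more than $d$, for the same estimator and without the identification assumption. The second gives the exact cost, in the exponent, of deleting the VC assumption.

The third part is the main contribution. It covers an analyst who assumes only that the preference is monotone, transitive and continuous. With two goods and $k<4$, her rate is faster than the one previously known for classes of finite VC dimension. For $d=2$ and $k=1$, CEL's exponent is $10$, whereas $\kappa_1=20/3$ and $\kappa_3=8$. With three or more goods, $\kappa_3>4d+2k$, so CEL's rate does not extend to $\mathcal M$.

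The lower bounds hold however ties among minimizers are broken. Apart from the $\ln(1/\delta)$ term in the third part, they are statements about the Kemeny-minimizing estimator and not about all estimators. The dependence on $\delta$ in the first two parts is not claimed to be sharp.

**Related literature.** The closest results are those of CEL and of Chambers, Echenique, and Lambert (2023), whose rates for Lipschitz and homothetic utilities also rest on the VC dimension. The estimator is a form of maximum score (Manski, 1975) and of empirical ranking risk minimization (Clémençon, Lugosi, and Vayatis, 2008).

Several tools are borrowed. The upper bound in the first part applies the variance–mean comparison of Mammen and Tsybakov (1999) and Massart and Nédélec (2006). Lemma 3 uses the classical grid approximation of upper sets (Dudley, 2014) and chaining for large classes of sets, as in Han (2021). Han obtains optimal rates in excess risk, an average loss, whereas $\rho$ is a uniform loss. The idea of passing from average to pointwise error by re-sorting an interval of an optimal ranking comes from Braverman and Mossel (2008). Lower bounds based on overfitting go back to Birgé and Massart (1993).

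## 2. Classes of finite VC dimension

This section sets up notation and proves the first part of Theorem 1.

Let $P$ be the law of the pair (chosen, rejected) and $P'$ the law of (rejected, chosen). Let $P_n,P_n'$ be their empirical versions. The densities of $P$ and $P'$ with respect to $\lambda^2=\lambda\otimes\lambda$ are $2q(x,y)$ and $2q(y,x)$. Put $W(S)=\int_S\|x-y\|^k\,d\lambda^2$. By (1),

$$P(S)-P'(S)\ge4C\,W(S)\qquad\text{if } S\subseteq\ \succ^*. \tag{2}$$

A ball of radius $r$ has measure $O(r^d)$. Discarding the closest half of the pairs therefore gives

$$W(S)\gtrsim\lambda^2(S)^{1+k/d},\qquad W(E\times F)\gtrsim\lambda(E)\lambda(F)\max\{\lambda(E),\lambda(F)\}^{k/d}. \tag{3}$$

Cubes are closed and parallel to the axes unless stated otherwise. For sets, $B\succ A$ means that $x\succ y$ for all $x\in B$ and $y\in A$. A problem *joins* $A$ to $B$ if it has one alternative in each. Part (a) of the next lemma is a variant of CEL's Lemma S.1.

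**Lemma 1.** *Let $\succeq,\succeq'\in\mathcal M$ and $\eta<\theta$. Fix a grid of mesh $\eta/(8\sqrt d)$.*

*(a) If $\rho(\succeq,\succeq')\ge\eta$, there are grid cubes $A,B\subseteq D$ with $B\succ A$ and $A\succ'B$.*

*(b) If $\rho(\succeq,\succeq')<\eta$ and $A,B\subseteq K$ are cubes with $B\succ A$, then $x\succ'y$ for all $x\in B$ and $y\in A$ at distance at least $\eta$ from the boundaries of their cubes.*

*Proof.* (a) The conclusion is symmetric in the two preferences. So we may take $(x_0,y_0)\in\ \succeq\cap K^2$ at distance more than $\eta/2$ from $\succeq'\cap D^2$. With $\ell=\eta/(4\sqrt d)$, choose grid cubes $B\subseteq x_0+[\ell,2\ell]^d$ and $A\subseteq y_0-[\ell,2\ell]^d$. Monotonicity gives $B\succ A$. The set $B\times A$ lies in $D^2$ and misses $\succeq'$.

(b) If $y\succeq'x$, then some pair in $\succeq$ is within $\eta$ of $(y,x)$. That pair lies in $A\times B$, a contradiction. □

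*Proof of Theorem 1(1), upper bound.* The relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1), combined with Sauer's lemma, give the following under the usual measurability conventions. For a class of sets of finite VC dimension, with probability at least $1-\delta/2$ every member $S$ satisfies

$$|P_n(S)-P(S)|\lesssim\sqrt{P(S)\Delta}+\Delta,\qquad \Delta=\frac{\ln(n/\delta)}n.$$

Apply this to the classes of sets $\succeq^*\setminus\succeq$ and $\succeq\setminus\succeq^*$, with $\succeq\ \in\mathcal P$. Their VC dimensions do not exceed that of $\mathcal P$.

A minimizer $\succeq$ satisfies $P_n(\succeq^*\setminus\succeq)\le P_n(\succeq\setminus\succeq^*)$. Up to null sets, these two sets are $S=\{(x,y):x\succ^*y,\ y\succ x\}$ and its transpose. By (2) and (3),

$$W(S)\lesssim\sqrt{W(S)^{d/(d+k)}\Delta}+\Delta .$$

As $W(S)\lesssim1$, it follows that $W(S)^{(d+2k)/(d+k)}\lesssim\Delta$.

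If $\succeq$ is not accurate, Lemma 1(a) and (3) give $W(S)\gtrsim\eta^{2d+k}$. Since $\kappa_1=(2d+k)(d+2k)/(d+k)$, this forces $\Delta\gtrsim\eta^{\kappa_1}$. That is impossible once $n$ exceeds a large multiple of $\eta^{-\kappa_1}\ln(1/(\eta\delta))$. □

The lower bounds need preferences that rank given cubes in a given order. Let $\sigma(x)=\sum_ix_i$. A *slab* is a set $\{\alpha<\sigma<\beta\}$. A *modification* on the slab is a continuous function on $\mathbf R^d$, strictly increasing for $\gg$, that equals $\sigma$ off the slab. It necessarily maps the slab into $(\alpha,\beta)$. Hence modifications on disjoint slabs, finitely many or with widths tending to zero, can be pasted into one utility for a member of $\mathcal M$. Each affects only comparisons within its own slab.

Two cubes are *incomparable* if no point of either is $\ge$ a point of the other. This holds if their centers have the same value of $\sigma$ and are farther apart than $2d$ times the larger side.

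**Lemma 2.** *Let $T_1,\dots,T_J$ be pairwise incomparable cubes in a slab. There are a set $Y$ of arbitrarily small $\lambda$-measure and, for each ordering $\pi$ of the cubes, a modification $u_\pi$ on the slab such that:*

*(i) $u_\pi$ ranks the cubes by $\pi$, and the points within each cube by $\sigma$;*

*(ii) at a point outside $Y\cup\bigcup_jT_j$, the value of $u_\pi$ does not depend on $\pi$, and the point is either above all the cubes for every $\pi$ or below all the cubes for every $\pi$.*

*Proof.* Write $T^\uparrow=T+\mathbf R^d_+$, and call $V$ an *upper set* if $V^\uparrow=V$. For such a set, $\phi_V=(1-\operatorname{dist}(\cdot,V)/\varepsilon)_+$ is continuous and nondecreasing. The set

$$G=\{\sigma\ge\beta\}\cup\bigcup_j\{x\in T_j^\uparrow:\operatorname{dist}(x,T_j)\ge2\varepsilon\}$$

is an upper set. Let $\pi(j)$ be the rank of $T_j$ from the bottom, and put

$$f_\pi=\max\Big\{\phi_G,\ \max_j\tfrac{\pi(j)}{J+1}\phi_{T_j^\uparrow}\Big\}.$$

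For small $\varepsilon$, this function equals $\pi(j)/(J+1)$ on $T_j$, zero on $\{\sigma\le\alpha\}$, and one on $\{\sigma\ge\beta\}$.

At any fixed point outside the cubes, once $\varepsilon$ is small, either $f_\pi=0$ for all $\pi$ or $f_\pi=1$ for all $\pi$. Let $Y$ be the set of points outside the cubes where this fails. Its measure tends to zero with $\varepsilon$.

On the slab, set $u_\pi=\frac{J+2}{J+3}(\alpha+(\beta-\alpha)f_\pi)+\frac1{J+3}\sigma$. A difference of $1/(J+1)$ in $f_\pi$ outweighs any difference in $\sigma$ within the slab, which gives (i) and (ii). □

Fix a ball $K_0\subseteq K$ whose diameter is at most half that of $D$. If (1) holds with equality on a problem in $K_0$, each answer has probability at least $1/2-2^{-k-1}>0$.

*Proof of Theorem 1(1), lower bound.* The idea is to tie one large reversal to many tiny ones, which add variance but little signal.

Choose disjoint slabs $\Sigma_0$ and $\Sigma_j$, $j\ge j_0$, made of level sets of $\sigma$ that pass within half a radius of the center of $K_0$. Give $\Sigma_j$ width $j^{-2}$. The slab $\Sigma_0$ is reserved for Section 3. Let $\eta_j=2^{-j}$ and define $r_j$ by $r_j^{d+k}=\eta_j^{2d+k}$.

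Take disjoint subslabs of $\Sigma_j$. One holds a pair of cubes $A_j,B_j$ of side $2\eta_j$. The others number $\asymp j^{-2}/r_j$, and each holds $\asymp r_j^{1-d}$ pairs of cubes of side $r_j$. All cubes lie in $K_0$, and cubes in the same subslab are incomparable. The two cubes of a pair are within a constant multiple of their side from each other.

Apply Lemma 2 in every subslab, with the two cubes of each pair adjacent in the ordering and $A_j$ above $B_j$. Make the exceptional sets in $\Sigma_j$ have total measure at most $\eta_j^{2d+k}$. Pasting gives a preference $\succeq_0$. Reversing every pair in $\Sigma_j$ gives a preference $\succeq_j$.

Let $\mathcal P$ consist of $\succeq_0$ and all the $\succeq_j$. It is identified on $K$. The sets $\succeq_j\triangle\succeq_0\ \subseteq\Sigma_j^2$ are disjoint, so its VC dimension is one.

Let $\succeq^*=\ \succeq_j$, with equality in (1). By Lemma 1(b), no other member of $\mathcal P$ is accurate. Let $\chi$ be the number of errors of $\succeq_0$ minus that of $\succeq_j$ on a single problem. Then

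$$0\le\mathbf E\chi\lesssim\eta_j^{2d+k}+r_j^{-d}r_j^{2d+k}\lesssim\eta_j^{2d+k},\qquad \operatorname{Var}\chi\gtrsim j^{-2}r_j^d. \tag{4}$$

Take $n=\lfloor j^{-3}r_j^{-d-2k}\rfloor=\lfloor j^{-3}\eta_j^{-\kappa_1}\rfloor$. As $j\to\infty$, we have $n\operatorname{Var}\chi\to\infty$ and $n(\mathbf E\chi)^2/\operatorname{Var}\chi\to0$. By the central limit theorem, $\succeq_0$ has strictly fewer errors than $\succeq_j$ with probability tending to $1/2$. Thus $N_{\mathcal P}(\eta_j,\delta)>n$ for large $j$. Monotonicity in $\eta$ handles the remaining values. □

## 3. Arbitrary classes of monotone preferences

This section proves the second part of Theorem 1. The VC inequality is replaced by a bound that uses monotonicity alone. It is stated in the localized form that Section 4 requires.

A *score* is a nondecreasing Borel function $w:X\to\mathbf R$ with $\lambda$-null level sets. A *band* of $w$ is the preimage of an interval. For Borel sets $E,F\subseteq D$, let $\mathcal S(E,F,R,s)$ consist of the Borel sets $S$ with $\lambda^2(S)\le s$ that satisfy

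$$\{(x,y)\in E'\times F':w(x)<w(y)\}\subseteq S\subseteq\{(x,y)\in E'\times F':w(x)\le w(y)\} \tag{5}$$

for some score $w$ and some band $I$ such that $E'=E\cap I$ and $F'=F\cap I$ each have measure at most $R$.

**Lemma 3.** *Let $E\cup F$ lie in a cube of side $r$, and let $0<s\le R^2$, $R\le r^d$ and $t\ge1$. Suppose that*

$$\Psi=\Big(\frac{sR^{d-1}r^{d(d-1)}}n\Big)^{1/(d+1)}+\Big(\frac{st}n\Big)^{1/2}\le s.$$

*Then, with probability at least $1-e^{-t}$, every $S\in\mathcal S(E,F,R,s)$ satisfies*

$$|P_n(S)-P(S)|+|P'_n(S)-P'(S)|\lesssim\Psi.$$

*Proof.* A *bracket* for $S$ is a pair $S^-\subseteq S\subseteq S^+$. Its width is $\lambda^2(S^+\setminus S^-)$. We first count brackets.

*Step 1: upper sets.* Let $0<h\le r^d$ and $\nu=\lceil r^d/h\rceil$. Partition a half-open cube of side $2r$ containing $E\cup F$ into $\nu^d$ equal half-open cells. For an upper set $V$, let $V^-$ be the union of the cells contained in $V$, and $V^+$ the union of those that meet $V$.

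The cells form at most $d\nu^{d-1}$ chains in the direction $(1,\dots,1)$, and each chain has at most one cell in $V^+\setminus V^-$. Hence $\lambda(V^+\setminus V^-)\lesssim h$. In each two-dimensional layer of cells, $V^-$ and $V^+$ are described by monotone lattice paths. So there are at most $16^{\nu^{d-1}}$ pairs $(V^-,V^+)$.

*Step 2: pieces.* Let $\sqrt s\le b\le R$. A *$b$-piece* is a set satisfying (5), where now $E'$ and $F'$ are the intersections of $E$ and $F$ with two possibly different bands of $w$. One of them must have measure at most $b$, and the other at most $2s/b\le2b$.

Given $0<g\le s$, let $p=\lceil s/g\rceil$. Choose $-\infty=\tau_0\le\dots\le\tau_p=\infty$ so that $E_i=E'\cap\{w\le\tau_i\}$ has measure $i\lambda(E')/p$. Put $F_i=F'\cap\{w>\tau_i\}$. The piece lies between

$$\bigcup_{i=1}^pE_i\times F_i\qquad\text{and}\qquad\bigcup_{i=1}^pE_i\times F_{i-1}.$$

The measures of these unions differ by $\lambda(E')\lambda(F')/p\le2g$.

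Every factor is $E$ or $F$ intersected with a difference $V_1\setminus V_2$ of upper sets. Using Step 1 with $h=g/b\le b$, replace that difference by $V_1^-\setminus V_2^+$ in the first union and by $V_1^+\setminus V_2^-$ in the second. The factors remain nested, and each changes in measure by $O(h)$.

For any increasing sets $E_i$ and decreasing sets $F_i$, with $E_0=F_{p+1}=\emptyset$,

$$\lambda^2\Big(\bigcup_{i=1}^pE_i\times F_i\Big)=\sum_i\lambda(E_i)\big(\lambda(F_i)-\lambda(F_{i+1})\big)=\sum_i\lambda(F_i)\big(\lambda(E_i)-\lambda(E_{i-1})\big).$$

Replace the first factors and then the second factors, using the two expressions in turn. Each union changes in measure by $O(hb)=O(g)$.

The resulting bracket is determined by $O(p)$ grid upper sets. So the $b$-pieces are covered by brackets of width $O(g)$, the logarithm of whose number is

$$O\big(p(r^d/h)^{d-1}\big)=O\big((br^d/s)^{d-1}(s/g)^d\big).$$

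*Step 3: the whole class.* Take $S\in\mathcal S(E,F,R,s)$. Put $e(x)=\lambda(E'\cap\{w\le w(x)\})$ and $f(y)=\lambda(F'\cap\{w\ge w(y)\})$. If $(x,y)\in S$, the product of these two sets lies in $S$ up to a null set, so $e(x)f(y)\le s$.

Consequently $S$ is the union, over the $i\ge0$ with $b_i=2^{-i}R\ge\sqrt s$, of the $b_i$-pieces

$$S\cap\{e(x)\le b_i,\ f(y)\le2s/b_i\}\qquad\text{and}\qquad S\cap\{f(y)\le b_i,\ e(x)\le2s/b_i\}.$$

Indeed, index $i$ covers the pairs with $\max\{e,f\}\in(b_i/2,b_i]$, and the last index also covers those with a smaller maximum.

Bracket the $b_i$-pieces at accuracy $2^{-i/4}g$ and take unions. Because $d-1>d/4$, the logarithms of the counts form a convergent geometric series. The class is therefore covered by $\exp(O(H(s/g)^d))$ brackets of width $O(g)$, where $H=(Rr^d/s)^{d-1}\ge1$.

*Step 4: chaining.* Let $g_i=2^{-i}s$ and $H_i=2^{id}H$. Let $l$ be the last index with $g_l\ge\Psi$, so that $g_l<2\Psi$. Let $S_i^\pm$ bracket $S$ at accuracy $g_i$, and write

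$$\mathbf 1_{S_l^+}=\mathbf 1_{S_0^+}+\sum_{i=1}^l(\mathbf 1_{S_i^+}-\mathbf 1_{S_{i-1}^+}).$$

The term of index $i$ is bounded by one, has second moment $O(g_i)$ under $P$, and ranges over $\exp(O(H_i))$ functions. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}/4$, for all $S$,

$$|(P_n-P)(S_l^+)|\lesssim\sum_{i=0}^l\Big(\sqrt{\frac{g_i(H_i+t)}n}+\frac{H_i+t}n\Big)\lesssim\sqrt{\frac{g_lH_l}n}+\sqrt{\frac{st}n}+\frac{H_l+(l+1)t}n .$$

Now $g_l^{d+1}\ge s^dH/n$ gives $H_l/n\le g_l$, and $t/n\le\Psi^2/s\le2^{-l}\Psi$. The right side is thus $O(\Psi)$. The same argument applies to $S_l^-$ and to $P'$. Since the last bracket has width $O(\Psi)$, the lemma follows. □

*Proof of Theorem 1(2), upper bound.* A preference with utility $v$ makes $nP_n\{v(x)<v(y)\}$ errors. This set of pairs, restricted to $D^2$, belongs to $\mathcal S(D,D,1,1)$. Apply Lemma 3 with $r\asymp1$ and $t=\ln(1/\delta)$. With probability at least $1-\delta$, the error probability of every minimizer exceeds that of $\succeq^*$ by $O(n^{-1/(d+1)}+\sqrt{t/n})$.

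For an inaccurate preference, this excess is $\gtrsim\eta^{2d+k}$, by Lemma 1(a), (2) and (3). The bound follows. □

The converse rests on the amount of noise that a monotone utility can fit.

**Lemma 4.** *Let $A,B\subseteq K_0$ be cubes of side $\ell$, at least $\ell$ apart, whose centers have the same value of $\sigma$. Suppose (1) holds with equality on problems joining them. Let $Z\supseteq A\cup B$ be a Borel set of diameter $O(\ell)$, and put $m=n\ell^{2d}$ and $\Gamma=m^{d/(d+1)}$.*

*There is a constant $c_0>0$ such that, for large $m$, the following holds with probability at least $0.9$. Some continuous, strictly increasing $\tilde\sigma$, equal to $\sigma$ outside the $\ell$-neighborhood of $A\cup B$, makes at least $c_0\Gamma$ fewer errors than $\sigma$ on the problems contained in $Z$.*

*Proof.* Let $h=\zeta\ell m^{-1/(d+1)}$, with $\zeta$ a small constant. Call a problem *close* if it is contained in $Z$ and $|\sigma(x)-\sigma(y)|\le h$. Call it a *candidate* if, in addition, it joins $A$ to $B$ and $\sigma$ errs on it. The number of candidates is binomial with mean $\asymp mh/\ell=\zeta\Gamma$.

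A candidate is *isolated* if no other close problem has an alternative within $2h$ of the candidate's chosen alternative. Given a candidate, the probability that it is not isolated is $O(n\cdot h^d\cdot h\ell^{d-1})=O(\zeta^{d+1})$. Fix $\zeta$ small. By the inequalities of Markov and Chebyshev, there are at least $c_0\Gamma$ isolated candidates with probability at least $0.9$.

Let $z$ range over their chosen alternatives, and set

$$\tilde\sigma(x)=\sigma(x)+\max_z\big(h-\|x-z\|/2\big)_+ .$$

The added term is $1/2$-Lipschitz, so $\tilde\sigma$ is strictly increasing. That term equals $h$ at each $z$ and vanishes at every other alternative of a close problem. Its values lie in $[0,h]$, so it reverses no problem in $Z$ that is not close. Every isolated candidate is corrected, and no new error appears in $Z$. □

*Proof of Theorem 1(2), lower bound.* Keep the construction of Section 2. Let $\mathcal P$ consist of the $\succeq_j$, together with all members of $\mathcal M$ that rank $A_j$ above $B_j$ for every $j\ge j_0$. Let $\succeq^*=\ \succeq_j$, with equality in (1). Again no other member is accurate.

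Take $n=\lceil L^{-d-1}\eta_j^{-\kappa_2}\rceil$ for a large constant $L$. By (4), the excess of the errors of $\succeq_0$ over those of $\succeq_j$ has mean $O(n^{d/(d+1)}/L)$. Its standard deviation is at most $\sqrt n=o(n^{d/(d+1)})$.

Apply Lemma 4 with $Z=D$ and two fixed cubes whose $\ell$-neighborhoods lie in $\Sigma_0$. Pasting $\tilde\sigma$ into $\succeq_0$ gives a member of $\mathcal P$ with $\gtrsim n^{d/(d+1)}$ fewer errors than $\succeq_0$. For large $L$ and all large $j$, the true preference therefore fails to be a minimizer with probability above $1/2$. Monotonicity in $\eta$ completes the proof. □

## 4. The class of all monotone preferences

This section proves the third part of Theorem 1. When $\mathcal P=\mathcal M$, a minimizer must withstand every monotone rearrangement of its own ranking, and this yields a faster rate than in Section 3.

Almost surely, no two sampled alternatives share a coordinate. In that case, every strict ranking of the sample that respects $\gg$ is induced by a member of $\mathcal M$. To see this, list the sample as $z_1,\dots,z_{2n}$ from worst to best. In the notation of Lemma 2, take the utility $\max_i i\,\phi_{\{z_i\}^\uparrow}+\varepsilon\sigma$ with $\varepsilon$ small.

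*Proof of Theorem 1(3), upper bound.* Let $u$ and $v$ be continuous utilities for $\succeq^*$ and for an inaccurate minimizer. Steps 1–3 derive consequences of the existence of such a minimizer. Step 4 rules them out with probability at least $1-\delta$. All sets of alternatives are taken within $D$.

*Step 1: a band with many inversions.* Lemma 1(a) gives grid cubes $A,B$, each of measure $\mu\asymp\eta^d$, such that $u$ ranks $B$ above $A$ and $v$ ranks $A$ above $B$. Let $U=\{u>\max_Au\}$, which contains $B$ and misses $A$. Let $w(x)=\lambda\{v\le v(x)\}$. This is a score, uniformly distributed on $[0,1]$.

Choose $\tau\in[0,1]$ to maximize

$$\lambda(\{w>\tau\}\cap U)-\lambda(\{w>\tau\}\setminus U).$$

Then at least half of any band $\{\tau<w\le\tau'\}$ lies in $U$, and at least half of any band $\{\tau'<w\le\tau\}$ lies outside $U$. Moreover, either $w\ge\tau$ on $A$ or $w\le\tau$ on $B$.

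For $R\in\{\mu,2\mu,4\mu,\dots\}$, define

$$a=a(R)=\tfrac12\big(1-2^{-k/(d+1)}\big)\,\mu\,(\mu/R)^{k/(d+1)}.$$

These numbers sum to $\mu/2$.

Suppose $w\ge\tau$ on $A$. The bands $\{\tau+R/2<w\le\tau+R\}$ cover at least half of $A$. So one of them, call it $I^+$, meets $A$ in measure at least $a$. The adjacent band $I^-=\{\tau<w\le\tau+R/2\}$ then has measure $R/2$.

If instead $w\le\tau$ on $B$, the mirror argument gives $R$ such that $I^-=\{\tau-R<w\le\tau-R/2\}$ meets $B$ in measure at least $a$. The band $I^+=\{\tau-R/2<w\le\tau\}$ then has measure $R/2$.

In both cases $R\le2$. Of the sets $B'=I^-\cap U$ and $A'=I^+\setminus U$, one has measure at least $R/4$ and the other at least $a$. Let $I=I^-\cup I^+$, a band of measure at most $R$, and define

$$S=\{(x,y)\in(I\cap U)\times(I\setminus U):v(x)<v(y)\}.$$

Then $B'\times A'\subseteq S\subseteq\ \succ^*$. By (3),

$$\omega:=\frac{W(S)}{aR}\gtrsim R^{k/d}\gtrsim\eta^k. \tag{6}$$

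*Step 2: re-sorting the band.* Rank the sample in four groups, from worst to best: the points below $I$, those in $I\setminus U$, those in $I\cap U$, and those above $I$. Within each group follow $v$, breaking ties in favor of chosen alternatives. This ranking respects $\gg$, so it is induced by a member of $\mathcal M$.

Define $\bar S$ like $S$ but with $v(x)\le v(y)$. The two sets differ by a null set. The new ranking removes at least $nP_n(S)$ errors and creates at most $nP'_n(\bar S)$. Since $v$ is a minimizer,

$$P_n(S)\le P'_n(\bar S). \tag{7}$$

*Step 3: the inversions concentrate near one point.* The average of $\|x-y\|^k$ over $B'\times A'$ is at most $4\omega$. So, for some $z_0\in A'$, the average of $\|x-z_0\|^k$ over $B'$ is at most $4\omega$. Fix in advance an $\eta$-net of $D$ with $O(\eta^{-d})$ points, and let $z$ be a point of the net within $\eta$ of $z_0$. By (6) and the triangle inequality, the averages of $\|\cdot-z\|^k$ over $B'$ and over $A'$ are both $O(\omega)$.

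Every $(x,y)\in S$ has $x\in B'$ or $y\in A'$, because $x\in I^+$ forces $y\in I^+$. Hence

$$\int_S\max\{\|x-z\|,\|y-z\|\}^k\,d\lambda^2\lesssim W(S)+R\int_{A'\cup B'}\|x-z\|^k\,d\lambda\lesssim R^2\omega. \tag{8}$$

Let $r$ be the least integer power of two with $r^d\ge R$ and $r^k\ge c\min\{\omega,1\}$, where $c$ is a large constant. By (6),

$$R^{1/d}\le r\lesssim1,\qquad aRr^k\lesssim W(S). \tag{9}$$

Let $Q_j$ be the cube with center $z$ and side $r_j=2^jr$, for $j$ from $0$ up to the first index at which $Q_j\supseteq D$. Thus $\eta\lesssim r_j\lesssim1$. Put $Q_{-1}=\emptyset$. Then

$$\lambda^2(S\setminus Q_{j-1}^2)\le s_j:=2^{-jk}R^2.$$

For $j=0$ this is immediate. If $\omega>1$, then $Q_0\supseteq D$ and there is no other index. If $\omega\le1$, it follows from (8) and Markov's inequality.

The products $(Q_j\setminus Q_{j-1})\times Q_j$ and $Q_{j-1}\times(Q_j\setminus Q_{j-1})$ partition $D^2$. If $E\times F$ is one of the two products of index $j$, its intersections with $S$ and with $\bar S$ belong to

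$$\mathcal S(E\cap U,\ F\setminus U,\ R,\ s_j). \tag{10}$$

*Step 4: the noise is smaller than the signal.* The classes (10) depend only on $(U,z,R,r,j)$. This tuple ranges over a deterministic set whose size is polynomial in $1/\eta$. We apply Lemma 3 to all these classes at once, with $t=\ln(1/\delta)+O(\ln(1/\eta))$.

Let $\Psi_j$ be the quantity in that lemma for the parameters $(R,r_j,s_j)$. Substituting $s_j=R^2(r/r_j)^k$ gives

$$\frac{\sum_j\Psi_j}{aRr^k}\lesssim\frac{\sum_jr_j^{(d(d-1)-k)/(d+1)}}{(n\,a^{d+1}r^{kd})^{1/(d+1)}}+\frac{\sqrt{t/n}}{ar^k}. \tag{11}$$

From $r^d\ge R\ge\mu$ and the definition of $a$,

$$a^{d+1}r^{kd}\gtrsim\mu^{d+k+1}\asymp\eta^{d(d+k+1)},\qquad ar^k\gtrsim\mu^{1+k/d}\asymp\eta^{d+k}.$$

The $(d+1)$-th power of the sum on the right of (11) is

- $O(1)$ if $k<d(d-1)$;
- $O(\ln^{d+1}(1/\eta))$ if $k=d(d-1)$;
- $O(\eta^{-(k-d(d-1))})$ if $k>d(d-1)$.

Also $\kappa_3=d(d+k+1)+(k-d(d-1))_+$, and $\kappa_3>2d+2k$ absorbs the $\ln(1/\eta)$ in $t$. So, for any constant $\varepsilon>0$, the left side of (11) is at most $\varepsilon$ for every tuple once $n$ exceeds a large multiple of the asserted bound.

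Since $s_j\gtrsim aRr^k$, the hypothesis $\Psi_j\le s_j$ of Lemma 3 holds for small $\varepsilon$. With probability at least $1-\delta$, its conclusion then holds for all the classes (10). On that event, (2), (7) and (9) give

$$4C\,W(S)\le(P-P_n)(S)+(P'_n-P')(\bar S)\lesssim\sum_j\Psi_j\lesssim\varepsilon\,W(S).$$

As $W(S)>0$, this is a contradiction for small $\varepsilon$. □

*Proof of Theorem 1(3), lower bound.* We give three constructions. Each uses pairwise incomparable cubes in $K_0$, centered on the level set of $\sigma$ through the center of $K_0$. Two of the cubes, $A$ and $B$, are within a constant multiple of the larger side from each other.

The true preference comes from Lemma 2. The set $Y$ is taken so small that, with probability tending to one as $\eta\to0$, the sample avoids it. Some problems are declared *noisy*, and on these (1) holds with equality. On all others the subject makes no mistakes. Problems joining $A$ to $B$ are always noisy.

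The *gain* of a preference is the number of errors of $\succeq^*$ minus its own. Only noisy problems can contribute positively. If $B\succ^*A$, the gain of a utility $v$ on the problems joining $A$ to $B$ is

$$nP'_n(\bar S)-nP_n(S)\le n(P'_n-P')(\bar S)+n(P-P_n)(S), \tag{12}$$

where $S$ and $\bar S$ are the parts of $B\times A$ on which $v(x)<v(y)$ and $v(x)\le v(y)$, respectively.

*Construction 1: the term $\eta^{-(2d+2k)}\ln(1/\delta)$.* Use only $A$ and $B$, both of side $2\eta$, and consider the two orderings. By Lemma 1(b), no preference is accurate for both.

If $\lambda(Y)\le\eta^{2d+2k}$, the two laws of one observation have Hellinger affinity $1-O(\eta^{2d+2k})$. By Le Cam's inequality (Tsybakov, 2009, Section 2.4), the two error probabilities of any test sum to at least half the $2n$-th power of that affinity. Thus $2\delta\ge\frac12\exp(-O(n\eta^{2d+2k}))$, which gives the claim because $\delta\le1/8$.

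*Construction 2: the term $\eta^{-(2d+k(d+1))}$.* Here the estimator interleaves $A$ and $B$ in order to fit the noise between them. Let both have side $\ell=M\eta$ and be at least $\ell$ apart, with $B\succ^*A$. Take

$$n=\lceil L^{-d-1}\ell^{-2d-k(d+1)}\rceil,$$

where $M$ and $L$ are large constants. With $m$ and $\Gamma$ as in Lemma 4, we have $m\to\infty$ and $m\ell^k\asymp\Gamma/L$ as $\eta\to0$.

For an accurate preference, Lemma 1(b) shows that the sets in (12) belong to $\mathcal S(B,A,R,4dR^2/M)$, with $R=\lambda(A)$. Apply Lemma 3 with $r\asymp\ell$ and $t=3$. Its hypothesis $\Psi\le s$ holds for large $m$. With probability at least $0.9$, every accurate preference has gain at most $O(M^{-1/(d+1)}\Gamma+\sqrt m)$.

The sampled points of $Z=A\cup B$ occupy consecutive positions in the true ranking. They can therefore be reordered by any strictly increasing function without affecting other comparisons. Reordering them by $\sigma$ has a gain with mean at least $-O(m\ell^k)$ and variance $O(m)$. By Lemma 4, reordering them by $\tilde\sigma$ gains a further $c_0\Gamma$.

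Since $\sqrt m=o(\Gamma)$, with probability at least $0.9-o(1)$ some member of $\mathcal M$ has gain at least $(c_0-O(1/L)-o(1))\Gamma$. For large $M$ and $L$ and small $\eta$, with probability above $1/2$ no minimizer is accurate.

*Construction 3: the term $\eta^{-d(d+k+1)}$.* This is needed only when $k<d(d-1)$. Here the estimator lifts $A$ above $B$ in order to fit the noise between $A$ and distant alternatives.

Let $A$ have side $4\eta$ and $B$ side $M\eta$, with $M\ge4$. Let $A^\circ,B^\circ$ be the concentric cubes of half the side. Put

$$h=L\eta^{d+k},\qquad n=\lceil\eta^{-d}h^{-d}\rceil=\lceil L^{-d}\eta^{-d(d+k+1)}\rceil .$$

Add $J\asymp h^{1-d}$ cubes $T_1,\dots,T_J$ of side $h$. The true order, from worst to best, is $A,B,T_1,\dots,T_J$. Let $T_j^+$ and $T_j^-$ be the top and bottom corner cubes of $T_j$, of side $h/3$, so that $T_j^+\gg T_j^-$. Problems joining $A^\circ$ to some $T_j^+$ are also declared noisy.

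We choose $M$ large, then $L$ large, and then let $\eta\to0$. Put $m=n\eta^{2d}$, which tends to infinity. The inequality $k<d(d-1)$ is equivalent to $d^2(d+k-1)/(d+1)<(d-1)(d+k)$. Therefore

$$m^{d/(d+1)}=o(J). \tag{13}$$

First consider accurate preferences. Apply Lemma 3 to (12), with $R=\lambda(B)$, $s=R^2$, $r\asymp M\eta$ and $t=3$. By (13), with probability at least $0.9$, all their gains on problems joining $A$ to $B$ are at most $o(J)$.

Let $a_j$ count the problems joining $A^\circ$ to $T_j^+$, and $b_j$ those joining $B^\circ$ to $T_j^-$. An accurate preference ranks $B^\circ$ above $A^\circ$, by Lemma 1(b). If it gains on a problem counted by $a_j$, it ranks a point of $A^\circ$ weakly above a point of $T_j^+$. By transitivity and monotonicity it then ranks $B^\circ$ above $T_j^-$, and errs on all $b_j$ problems. Its total gain is therefore at most

$$\sum_j(a_j-b_j)_++o(J).$$

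We have $\mathbf Ea_j\asymp1$ and $\mathbf Eb_j\asymp M^d$. The multinomial moment generating function gives

$$\mathbf E(a_j-b_j)_+\le\mathbf Ee^{a_j-b_j}\le\exp\big(2\mathbf Ea_j-\mathbf Eb_j/2\big).$$

By Markov's inequality, with probability at least $0.8$, every accurate preference has gain at most $(\varepsilon_M+o(1))J$, where $\varepsilon_M\to0$ as $M\to\infty$.

It remains to exhibit a preference that does better. Call $T_j$ *good* if exactly one problem joins $A$ to $T_j$, and the alternative in $A$ was chosen. A given problem joins $A$ to $T_j$ with probability $p\asymp1/n$. It does so with the alternative in $A$ chosen with probability $p_j\asymp1/n$.

So $T_j$ is good with probability $np_j(1-p)^{n-1}\asymp1$. Distinct cubes $T_i,T_j$ are both good with probability $n(n-1)p_ip_j(1-2p)^{n-2}$, which is at most $1+o(1)$ times the product of their separate probabilities. By Chebyshev's inequality, with probability tending to one there are at least $c_1J$ good cubes, where $c_1>0$ does not depend on $M$ or $L$.

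Take the preference from Lemma 2 that ranks, from worst to best, $B$, the good cubes, $A$, and the remaining cubes. It gains one for each good cube. It can lose only on two kinds of problems.

- Problems joining two of the $T_j$. Their expected number is $O(n(Jh^d)^2)=O(JL\eta^k)=o(J)$.
- Problems joining $A$ to $B$. With constants depending on $M$, the net loss on these has mean $O(n\eta^{2d+k})=O(J/L)$ and standard deviation $O(\sqrt m)$, which is $o(J)$ by (13).

Choose $M$ with $\varepsilon_M<c_1/4$. Then choose $L$ so large that this preference gains at least $c_1J/2$ with probability tending to one. For small $\eta$, with probability above $1/2$ no minimizer is accurate.

Taking the largest of the three lower bounds completes the proof. □
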